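\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}
\def\cC{\mathcal C}\def\cD{\mathcal D}\def\cI{\mathcal I}\def\cH{\mathcal H}
\def\cL{\mathcal L}\def\cO{\mathcal O}\def\E{\mathsf E}\def\R{\mathbb R}
\def\ud{\mathrm d}\def\eps{\varepsilon}
\DeclareMathOperator{\cav}{cav}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\title[Hedging with finitely many trades]{Optimal hedging of a perpetual American put\\ with finitely many trades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cai, De Angelis and Palczewski found the variance-minimising hedge of a perpetual American put for a seller who may trade once before the stock price leaves a bounded interval $(a,b)$. Their solution rests on an unproved assumption about the zeros of an auxiliary function. In the same Black--Scholes model, we allow any fixed number of trades and drop the assumption. It is optimal to make each trade at one of at most two thresholds, selling at the lower one and buying at the upper one. The optimal holding and its thresholds increase with the stock price, and the optimal holding is unique except at finitely many initial prices. For a single trade we also prove the assumption when $2r\le\sigma^2$ or $(b/a)^{1+2r/\sigma^2}\le2$. The first bound is sharp: whenever $2r/\sigma^2$ is slightly larger than one, there are intervals and holdings for which the assumption fails and the no-trade set is disconnected.
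\end{abstract}

\maketitle

\section{Introduction}

In this paper we consider the seller of a perpetual American put in a Black--Scholes market with interest rate $r$ and volatility $\sigma$. She may change her stock holding at most $n$ times before the price leaves a bounded interval $(a,b)$, and she minimises the variance of the discounted hedging error at that moment.

The case $n=1$ was studied by Cai, De Angelis and Palczewski \cite{CDP}. They show that the no-trade set is an interval whose end points are monotone and continuous in the current holding, that the value function is the unique $C^1$ solution of an obstacle problem, and that an optimal initial holding solves a fixed point equation. All these results depend on their Assumption~1, which says that an explicit function $G(\cdot,h)$ has at most two zeros and which is supported there by numerical tests. They also name the case of several trades as a desirable extension.

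Our first result needs no such assumption and holds for every $n$. We obtain the obstacle problem with smooth fit (Theorem \ref{thm:reg}), the two-threshold form of an optimal strategy and the fixed point equation (Theorem \ref{thm:main}). The latter theorem also shows that optimal holdings and their thresholds are monotone in the stock price, that the holding chosen at each trade is unique, and that the initial one is unique for all but finitely many prices. These last properties are not proved in \cite{CDP} even for $n=1$.

We then return to a single trade and an arbitrary, possibly suboptimal, initial holding. For all parameters the trader buys exactly above one continuous boundary, and both boundaries are strictly increasing while they lie in $(a,b)$ (Theorem \ref{thm:one}). We prove Assumption~1 for every interval when $2r\le\sigma^2$, and for all $r,\sigma$ when $(b/a)^{1+2r/\sigma^2}\le2$ (Theorem \ref{thm:zeros}). This covers the parameters in the three tables of \cite{CDP}. In general, however, the assumption is false. If $2r/\sigma^2$ is slightly above one, then for suitable wide intervals the no-trade set is disconnected and the lower boundary jumps (Theorem \ref{thm:counter}). We do not determine the exact set of parameters with $2r>\sigma^2$ for which this happens.

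Hedging with a prescribed number of trades goes back to Martini and Patry \cite{MP} and Trabelsi and Trad \cite{TT}, who reduce it to iterated stopping problems and obtain existence results. Fukasawa \cite{Fu} and Gobet and Landon \cite{GL} treat the limit of many trades. In the related problem of sampling a signal under a budget, threshold rules are studied by Rabi, Moustakides and Baras \cite{RMB} and by Guo and Kostina \cite{GK}. Their models have a symmetry which ours lacks.

Our tools are classical. We use the description of one dimensional stopping problems by concave majorants, due to Dynkin and Yushkevich and extended by Dayanik and Karatzas \cite{DK}. Monotonicity comes from a single crossing property, in the spirit of Milgrom and Shannon \cite{MS}. To count the zeros of $G$ we continue the stopping payoff to the slit complex plane and apply Laguerre's rule of signs to its boundary values.

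Section \ref{sec:form} sets up the problem and Section \ref{sec:stop} solves the associated stopping problems. Optimal strategies are described in Section \ref{sec:opt}. Section \ref{sec:one} deals with a single trade, and Section \ref{sec:sharp} contains the counterexample.

\section{Problem formulation and preliminary facts}\label{sec:form}

Under the risk neutral measure $\ud S_t=rS_t\ud t+\sigma S_t\ud W_t$, with $r,\sigma>0$, and $(\mathcal F_t)$ is the augmented filtration of the Brownian motion $W$. Let $d=2r/\sigma^2$. We choose the unit of currency so that the exercise boundary of the put is $1$. The price of the put is then $P(x)=x^{-d}/d$ for $x\ge1$. Fix $1\le a<b<\infty$, and let $\cI=(a,b)$ and $\cH=[P'(a),P'(b)]$. The exit time of $S$ from an interval $\cO$ is denoted by $\tau_\cO$.

A strategy with $n$ trades and initial holding $h_0=h\in\R$ consists of stopping times $0=\tau_0\le\tau_1\le\dots\le\tau_{n+1}=\tau_\cI$ and holdings $h_i\in L^2(\mathcal F_{\tau_i})$, $1\le i\le n$. The portfolio is self-financing, starts from the option price, and contains $h_i$ shares on $(\tau_i,\tau_{i+1}]$. By It\^o's isometry, as in \cite[(2.13)]{CDP}, the variance of the discounted hedging error at $\tau_\cI$ is
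\begin{equation}\label{eq:cost}
\E_x\Big[\sum_{i=0}^n\int_{\tau_i}^{\tau_{i+1}}e^{-2rt}f(S_t,h_i)\ud t\Big],\qquad f(x,h)=\sigma^2x^2(h-P'(x))^2 .
\end{equation}
Let $V_n(x,h)$ be the infimum of \eqref{eq:cost}, and let $M_n(x)=\inf_{h\in\R}V_n(x,h)$. The functions $V_1,M_0,M_1$ are called $V,M,\mathcal V$ in \cite{CDP}. With $\cL=\frac12\sigma^2x^2\partial_{xx}+rx\partial_x$, Assumption~1 of that paper reads:
\begin{equation}\label{A}\tag{A}
\text{for each $h\in\cH$, }\ G(\cdot,h):=(\cL-2r)M_0+f(\cdot,h)\ \text{ has at most two zeros in $\cI$.}
\end{equation}

For $x\in\cO=(x_1,x_2)\subseteq\cI$, the quadratic $h\mapsto\E_x\int_0^{\tau_\cO}e^{-2rt}f(S_t,h)\ud t$ is minimised at
\[
\Gamma_\cO(x)=\frac{\E_x\int_0^{\tau_\cO}e^{-2rt}S_t^2P'(S_t)\ud t}{\E_x\int_0^{\tau_\cO}e^{-2rt}S_t^2\ud t}.
\]
We write $\Gamma=\Gamma_\cI$. By \cite[Proposition 3.2]{CDP} and its proof, which do not use \eqref{A},
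\begin{equation}\label{eq:Gamma}
\Gamma_\cO'>0\ \text{ on }\cO,\qquad P'(x_1)<\Gamma_\cO(x_1+)<\Gamma_\cO(x_2-)<P'(x_2).
\end{equation}

Let $\kappa=\sqrt{(1-d)^2+8d}$ and $q_{1,2}=(1-d\pm\kappa)/2$. For a function $U$ on $[a,b]$ we put
\[
\xi=x^\kappa\in[\alpha,\beta]:=[a^\kappa,b^\kappa],\qquad\tilde U(\xi)=x^{-q_2}U(x).
\]
Then $(\cL-2r)U=\frac12\sigma^2\kappa^2x^{q_2}\xi^2\tilde U''$. Let $\cav$ denote the smallest concave majorant on $[\alpha,\beta]$. If $U\ge0$ is continuous, then by \cite[Section 4]{DK} the value $\sup_{\tau\le\tau_\cI}\E_x[e^{-2r\tau}U(S_\tau)]$ is continuous, its transform is $\cav\tilde U$, and it is optimal to stop when the value first equals $U$.

\section{A sequence of one dimensional stopping problems}\label{sec:stop}

\subsection{Dynamic programming}
For $n\ge1$ the continuation and stopping sets are
\[
\cC_{n,h}=\{x\in\cI:V_n(x,h)<M_{n-1}(x)\},\qquad\cD_{n,h}=\cI\setminus\cC_{n,h},
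\]
and we set $\cC_{0,h}=\cI$. The following reduction is of a standard type (cf.\ \cite{MP,TT}).

\begin{proposition}\label{prop:dp}
The functions $V_n$ and $M_n$ are continuous, $V_n(x,\cdot)$ attains its infimum in $\cH$, and for $n\ge1$
\begin{gather}
V_n(x,h)=\inf_{\tau\le\tau_\cI}\E_x\Big[\int_0^\tau e^{-2rt}f(S_t,h)\ud t+e^{-2r\tau}M_{n-1}(S_\tau)\Big],\label{eq:dp}\\
\tilde V_n(\cdot,h)=\tilde V_0(\cdot,h)-\cav\big(\tilde V_0(\cdot,h)-\tilde M_{n-1}\big).\label{eq:cav}
\end{gather}
It is optimal to wait until $S$ leaves $\cC_{n,h}$, to switch at the exit point $y$ to a minimiser of $V_{n-1}(y,\cdot)$, and to continue in the same way.
\end{proposition}

\begin{proof}
Temporarily take \eqref{eq:dp} as the definition of $V_n$. By the strong Markov property its right-hand side is $V_0(x,h)-\sup_\tau\E_x[e^{-2r\tau}(V_0(S_\tau,h)-M_{n-1}(S_\tau))]$. If $M_{n-1}$ is continuous, this gives \eqref{eq:cav} and the optimal stopping time. Since $\cav$ does not increase uniform distances, $V_n$ is continuous. Projecting $h$ on $\cH$ lowers $f$, so the minimum is attained in $\cH$ and $M_n$ is continuous.

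Since $V_0-V_j$ is the value of a stopping problem, $e^{-2rt}V_j(S_t,h)+\int_0^te^{-2rs}f(S_s,h)\ud s$ is a bounded submartingale up to $\tau_\cI$. Given a strategy, apply this on $[\tau_i,\tau_{i+1}]$, conditionally on $\mathcal F_{\tau_i}$ and with $j=n-i$. At the trading times use $V_j(\cdot,h)\le M_{j-1}\le V_{j-1}(\cdot,h')$. It follows that \eqref{eq:cost} is at least $V_n(x,h)$. For the stated strategy, which involves only finitely many holdings, all inequalities are equalities.
\end{proof}

\subsection{Solution of the obstacle problems}
For $n\ge2$ the obstacle $M_{n-1}$ is a minimum of functions and we cannot assume it to be smooth. Concavity takes the place of smoothness.

\begin{theorem}\label{thm:reg}
The functions $\tilde V_n(\cdot,h)$ and $\tilde M_n$ are concave for all $n\ge0$ and $h\in\R$. For $n\ge1$, $V_n(\cdot,h)$ is the unique function $U$ on $[a,b]$ with a Lipschitz derivative such that
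\[
\min\{(\cL-2r)U+f(\cdot,h),\,M_{n-1}-U\}=0\ \text{ a.e.},\qquad U(a)=U(b)=0 .
\]
At each $y\in\cD_{n,h}$ the function $M_{n-1}$ is differentiable and $M_{n-1}'(y)=\partial_xV_n(y,h)$.
\end{theorem}

\begin{proof}
Fix $h$. The function $\tilde V_0$ is concave because $(\cL-2r)V_0=-f$, and an infimum of concave functions is concave. Suppose that $\tilde M_{n-1}$ is concave. By \eqref{eq:cav}, $\tilde V_n''=\tilde V_0''$ on the continuation set. At a stopping point, a supporting line of $\tilde M_{n-1}$ touches $\tilde V_n$ from above. So at every point the continuous function $\tilde V_n$ is locally touched from above by a line, and hence it is concave.

Together with \eqref{eq:cav} this gives $\tilde V_0''\le\tilde V_n''\le0$ in the sense of distributions, which yields the regularity and the equation. If $U$ is any solution, then $\tilde V_0-\tilde U$ is a concave majorant of $\tilde V_0-\tilde M_{n-1}$. It agrees with this function at $\alpha,\beta$ and is affine where the two differ, so it is the smallest one. Finally, a concave function touched from below by a $C^1$ function is differentiable at the point of contact.
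\end{proof}

\section{Optimal stock holdings and trading boundaries}\label{sec:opt}

We first show that the values of two different holdings cross at most once.

\begin{lemma}\label{lem:cross}
Let $n\ge1$, let $h<k$ belong to $\cH$, and put $D=V_n(\cdot,k)-V_n(\cdot,h)$.
\begin{itemize}
\item[(i)] If $y\in\cC_{n,h}$ and $D(y)=0$, then $D'(y)<0$.
\item[(ii)] If $y\in\cC_{n,h}$ and $D(y)\ge0$, then $D\ge0$ on $[a,y]$. If $y\in\cC_{n,k}$ and $D(y)\le0$, then $D\le0$ on $[y,b]$.
\end{itemize}
\end{lemma}

\begin{proof}
Define $c\in\cI$ by $P'(c)=(h+k)/2$. The function $\psi=f(\cdot,h)-f(\cdot,k)$ is negative on $(a,c)$ and positive on $(c,b)$. By Theorem \ref{thm:reg},
\[
(\cL-2r)D\ge\psi\ \text{ on }\cC_{n,h}\supseteq\{D>0\},\qquad(\cL-2r)D\le\psi\ \text{ on }\cC_{n,k}\supseteq\{D<0\}.
\]
No component of $\{D>0\}$ lies in $(c,b)$, since $\tilde D$ would be positive and convex on it with zero boundary values. Likewise no component of $\{D<0\}$ lies in $(a,c)$. Consequently $\{D>0\}$ lies entirely to the left of $\{D<0\}$.

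In (i) this excludes $D'(y)>0$. Also $y\in\cC_{n,k}$, so $(\cL-2r)D=\psi$ near $y$. Suppose $D'(y)=0$. If $y\ge c$, a component of $\{D>0\}$ starts at $y$; if $y<c$, a component of $\{D<0\}$ ends at $y$. Both are impossible, which proves (i). In the first claim of (ii), $D$ is positive just to the left of $y$, by continuity or by (i), and the claim follows. The second claim is symmetric.
\end{proof}

Let $\cH_n^*(x)$ be the set of minimisers of $V_n(x,\cdot)$ over $\R$, so that $\cH^*_0(x)=\{\Gamma(x)\}$.

\begin{theorem}\label{thm:main}
Let $n\ge1$, $x\in\cI$ and $h\in\cH_n^*(x)$.
\begin{itemize}
\item[(i)] We have $M_n(x)<M_{n-1}(x)$. Hence $x$ lies in a component $\cO=(x_1,x_2)$ of $\cC_{n,h}$, and $\tau_\cO$ is an optimal time for the first trade. Moreover,
\begin{equation}\label{eq:foc}
h=\Gamma_\cO(x)\in(P'(x_1),P'(x_2)).
\end{equation}
\item[(ii)] If $x<x'<b$ and $k\in\cH_n^*(x')$ has thresholds $x_1',x_2'$, then $h<k$, $x_1\le x_1'$ and $x_2\le x_2'$.
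\item[(iii)] If $x_1>a$, then $\cH^*_{n-1}(x_1)$ is a single point, smaller than $h$. If $x_2<b$, then $\cH^*_{n-1}(x_2)$ is a single point, larger than $h$.
\item[(iv)] The set $\cH_n^*(y)$ is a single point for all but finitely many $y\in\cI$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We prove by induction on $n\ge0$ that $x\in\cC_{n,h}$ and that \eqref{eq:foc} holds. This is clear for $n=0$. Note that it implies that \emph{no holding $h$ is optimal at two prices}. Indeed, by \eqref{eq:foc} both prices would lie in the component $\cO$ which contains $(P')^{-1}(h)$, and $\Gamma_\cO$ is injective.

Assume the claim for $n-1$, and let $y\in\cI$ and $k\in\cH^*_{n-1}(y)$. Let $\tau$ be the exit time from a small interval around $y$ contained in $\cC_{n-1,k}$. Then $M_{n-1}(S_\tau)<V_{n-1}(S_\tau,k)$, so \eqref{eq:dp} and Dynkin's formula give
\begin{equation}\label{eq:strict}
V_n(y,k)<\E_y\Big[\int_0^\tau e^{-2rt}f(S_t,k)\ud t+e^{-2r\tau}V_{n-1}(S_\tau,k)\Big]=V_{n-1}(y,k)=M_{n-1}(y).
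\end{equation}
Thus $M_n<M_{n-1}$ on $\cI$ and $x\in\cC_{n,h}$. With $\tau=\tau_\cO$ fixed, the expectation in \eqref{eq:dp} is a quadratic function of the holding. It is at least $M_n(x)$, with equality at $h$. Hence $h=\Gamma_\cO(x)$, and \eqref{eq:Gamma} completes the induction.

(ii) We know that $h\ne k$. If $k<h$, Lemma \ref{lem:cross}(ii) applied at $x'$ and at $x$ gives $V_n(\cdot,h)=V_n(\cdot,k)$ on $[x,x']$, contrary to Lemma \ref{lem:cross}(i). So $h<k$. For every $k'\in\cH$ with $k'\ge h$, the same lemma gives $V_n(x_1,k')\ge V_n(x_1,h)=M_{n-1}(x_1)$, that is,
\begin{equation}\label{eq:left}
x_1\notin\cC_{n,k'} .
\end{equation}
Taking $k'=k$ we get $x_1\le x_1'$. Symmetrically $x_2'\notin\cC_{n,h}$, so $x_2\le x_2'$.

(iii) If $M_j$ is differentiable at $y$, then $\partial_xV_j(y,k)=M_j'(y)$ for all $k\in\cH_j^*(y)$. By Lemma \ref{lem:cross}(i), or trivially if $j=0$, the set $\cH_j^*(y)$ is then a single point. Theorem \ref{thm:reg} therefore gives $\cH^*_{n-1}(x_1)=\{k\}$ for some $k$. By \eqref{eq:strict} we have $x_1\in\cC_{n,k}$, so $k<h$ by \eqref{eq:left}. The case of $x_2$ is symmetric.

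(iv) Since $\tilde M_n$ is concave, the argument in (iii) shows that the exceptional set is countable. The function $V_0$ is a polynomial in $h$ and in finitely many real powers of $x$, and $\cav$ is a supremum over chords. By \eqref{eq:cav} and induction, $V_n$ and the exceptional set are first order definable in $(\R,<,+,\cdot,\exp)$. By Wilkie's theorem \cite{Wi}, every such subset of $\R$ is a finite union of points and intervals.
\end{proof}

Once an optimal initial holding is chosen, the strategy of Proposition \ref{prop:dp} is thus completely determined. It is a binary tree of depth at most $n$, with a sale at each lower threshold and a purchase at each upper one.

\section{The stopping boundaries for a single trade}\label{sec:one}

From now on $n=1$, and we write $\cC_h,\cD_h$ for $\cC_{1,h},\cD_{1,h}$.

\subsection{Explicit formulae}
Put $A=(2-q_2)/\kappa$, $B=q_1/\kappa$, $\omega=A-1$, $\delta=1-B$ and $\Lambda=\omega+\delta=(1+d)/\kappa$. Direct calculation gives $A\omega=2/\kappa^2$, $B+\omega=2/\kappa$, and
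\begin{equation}\label{eq:par}
0<\omega<B<1,\quad 2^{-1/2}\le\Lambda<1,\quad B\delta=dA\omega,\quad\delta=A-\sqrt{2A\omega}=\tfrac12+\tfrac{d-1}{2\kappa}.
\end{equation}
Let
\[
u(\xi)=u_1\xi-u_0-\xi^A,\qquad v(\xi)=\xi^B-v_0-v_1\xi,
\]
where the constants $u_i,v_i>0$ are such that $u$ and $v$ vanish at $\alpha$ and $\beta$. Put $\theta=-dh$. Solving $(\cL-2r)V_0=-f$, we see that $d^2\tilde V_0-(\theta^2u-2\theta v)$ does not depend on $\theta$. Hence
\[
d^2(\tilde V_0-\tilde M_0)=g_\theta:=\frac{(v-\theta u)^2}{u},\qquad-d\,\Gamma=F:=\frac vu,\qquad-dP'=p:=\frac{v''}{u''}=d\xi^{-\Lambda}.
\]
The function $F$ is smooth and positive on $(0,\infty)$. By \eqref{eq:cav}, $\cC_h$ corresponds to $\{g_\theta<\cav g_\theta\}$, and $G(\cdot,h)$ has the sign of $-g_\theta''$. With $\mu=-u''=A\omega\xi^{\omega-1}$ we have $uF''+2u'F'=\mu(F-p)$, and therefore
\begin{equation}\label{eq:g2}
g_\theta''=\mu\big(R^2-(\theta-p)^2\big),\qquad R:=\sqrt{(F-p)^2+2uF'^2/\mu}.
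\end{equation}
By \eqref{eq:Gamma}, $R>0$ on $[\alpha,\beta]$ and $R>|F-p|$ on $(\alpha,\beta)$.

\begin{lemma}\label{lem:curves}
On $(\alpha,\beta)$ we have $(p+R)'<0$. If $d\ge1$, then also $(p-R)'<0$ at each point where $p-R\ge F/2$.
\end{lemma}

\begin{proof}
Put $m=-\xi F'/F>0$ and $\lambda=-\xi F''/F'$.

\emph{Step 1.} We claim that
\begin{equation}\label{eq:desc}
m<\Lambda,\qquad\lambda\ge2m,\qquad\text{and, if $d\ge1$,}\quad\lambda\le1-\omega+2m .
\end{equation}
We use Descartes' rule: a non-zero combination of real powers has no more positive zeros, counted with multiplicity, than its coefficients have sign changes.

For $c>0$, the function $\xi^\Lambda v-cu$ has exponents $0<\Lambda<1<A<1+\Lambda$ with signs $+,-,-,+,-$. Two of its zeros are $\alpha,\beta$, so $\xi^\Lambda F-c$ has no multiple zero. Since $\xi^\Lambda F$ is positive and tends to $0$ at the origin, its derivative is positive. This is $m<\Lambda$.

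Let $\ell=\ell_0+\ell_1\xi$ be tangent to $1/F$ at $\xi_0\in(\alpha,\beta)$, so that $\ell_1>0$. The exponents of $\ell v-u$ are $0<B<1<A<1+B<2$, and the fourth and fifth coefficients are positive. Hence its only zeros are $\alpha$, $\beta$ and the double zero $\xi_0$. Thus $\ell-1/F=(\ell v-u)/v$ does not change sign, and it is positive at infinity. So $(1/F)''(\xi_0)\le0$, which is $\lambda\ge2m$.

If $d\ge1$, take instead a tangent $\ell=\ell_0+\ell_1\xi^\omega$. The exponents are $0<\omega<B<B+\omega<1<A$, the second coefficient is negative and the fourth is positive. There are at most four sign changes, hence exactly four, so the last coefficient is positive. Now $\ell\le1/F$, and comparing second derivatives at $\xi_0$ gives the last inequality.

\emph{Step 2.} Define $\eta,\zeta>0$ by $p+R=(1+\eta)F$ and $p-R=(1-\zeta)F$. Put $s=p/F-1>-1$, $w=2u/(\mu\xi^2)$ and $\chi=\xi u'/u$. Then $\eta-\zeta=2s$ and $\eta\zeta=wm^2$, and the equation for $F$ becomes $2s=wm(2\chi-\lambda)$. Differentiating $R^2$ we obtain
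\[
\frac{\xi R}{F^2}(p+R)'=\Sigma-\Lambda(1+s)\eta,\qquad\frac{\xi R}{F^2}(p-R)'=-\Sigma-\Lambda(1+s)\zeta,
\]
where $\Sigma=sm+\frac12\eta\zeta(1-\omega+\chi-2\lambda)$. Eliminating $\chi$ or $\lambda$ gives
\begin{equation}\label{eq:Sigma}
\Sigma=\tfrac32sm+\tfrac12\eta\zeta\big(1-\omega-\tfrac32\lambda\big)=3sm+\tfrac12\eta\zeta(1-\omega-3\chi).
\end{equation}

\emph{Step 3.} We show that $\Sigma/\eta<\Lambda(1+s)$. Note that $s/\eta<\frac12$ and, by \eqref{eq:desc},
\begin{equation}\label{eq:S1}
\Sigma/\eta\le\tfrac32ms/\eta+\tfrac12\zeta(1-3m).
\end{equation}
If $m\ge\frac13$, this is non-positive for $s\le0$ and less than $\frac34\Lambda$ for $s>0$.

If $m<\frac13$ and $w\ge3$, then $\xi u'-u>-\omega\xi^A$ gives $\chi>1-2/(Aw)>\frac13$. Hence $\Sigma\le3sm$ by \eqref{eq:Sigma}. So $\Sigma/\eta$ is non-positive for $s\le0$ and less than $\frac12$ for $s>0$.

Finally let $m<\frac13$ and $w<3$, so that $\eta\zeta<\frac13$. If $s\ge0$, then $\zeta<1$ and \eqref{eq:S1} is less than $\frac12$. If $s<0$, we insert $1/\eta=\zeta/(wm^2)$ in \eqref{eq:S1} and get
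\[
\Sigma/\eta\le\tfrac12\zeta\big(1-3m-|s|/m\big)\le\tfrac12\zeta\big(1-\sqrt{12|s|}\big).
\]
This is non-positive unless $|s|<\frac1{12}$. In that case $\zeta=\eta+2|s|<3^{-1/2}+\frac16<1$, so $\Sigma/\eta<\frac12<\frac{11}{12}\Lambda$.

\emph{Step 4.} Let $d\ge1$ and $\zeta\le\frac12$. Substituting $s=(\eta-\zeta)/2$ and using \eqref{eq:desc},
\begin{align*}
\Sigma+\Lambda(1+s)\zeta&=\zeta\big[\Lambda(1-\tfrac\zeta2)-\tfrac34m\big]+\tfrac\eta2\big[\tfrac32m+\zeta(1+\delta-\tfrac32\lambda)\big]\\
&\ge\tfrac34\zeta(\Lambda-m)+\tfrac\eta2\big[\tfrac32m(1-2\zeta)+\zeta(\Lambda-\tfrac12)\big]>0.\qedhere
\end{align*}
\end{proof}

\subsection{The boundaries for arbitrary parameters}
For $h\in\cH$, call $x\in\cD_h$ a \emph{selling point} if $\Gamma(x)<h$ and a \emph{buying point} if $\Gamma(x)>h$. Let $x_1^*(h)$ be the supremum of the selling points, or $a$ if there are none. Let $x_2^*(h)$ be the infimum of the buying points, or $b$ if there are none.

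\begin{theorem}\label{thm:one}
For all values of the parameters:
\begin{itemize}
\item[(i)] For $x\in\cI$, the set $\{h\in\R:x\in\cC_h\}$ is an open interval containing $\Gamma(x)$ and $P'(x)$.
\item[(ii)] For $h\in\cH$, the interval $(x_1^*(h),x_2^*(h))$ is a component of $\cC_h$, and it contains $x$ if $h\in\cH_1^*(x)$. The set of buying points is $[x_2^*(h),b)$.
\item[(iii)] Both boundaries are non-decreasing on $\cH$, and strictly increasing where their values lie in $\cI$. The boundary $x_2^*$ is continuous.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We have $x\in\cC_h$ if and only if some chord of $g_\theta$ passes strictly above $g_\theta(\xi)$. For fixed end points the excess is a concave quadratic in $\theta$, because $u$ is concave. It is non-negative at $\theta=F(\xi)$, where $g_\theta(\xi)=0$. So if it is positive at some $\theta$, it is positive between $\theta$ and $F(\xi)$. By \eqref{eq:g2}, the open set of such $\theta$ also contains $(p-R,p+R)$, and hence $F$ and $p$.

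(ii) It follows that $\theta\le p-R$ at selling points and $\theta\ge p+R$ at buying points. As $\min R>0$, there is $c>0$, independent of $h$, such that $P'\le h-c$ at the former and $P'\ge h+c$ at the latter. Together with \eqref{eq:foc} this gives the first sentence. By Lemma \ref{lem:curves} and \eqref{eq:g2}, $g_\theta''<0$ to the right of a buying point. No component of $\cC_h$ can lie there, since a concave function is not below its chord.

(iii) Monotonicity follows from (i). Suppose that $h<h'$ and $x_2^*(h)=x_2^*(h')<b$. Put $\xi_i=x_i^*(h)^\kappa$ and
\[
\Psi(\theta)=g_\theta(\xi_1)-g_\theta(\xi_2)-g_\theta'(\xi_2)(\xi_1-\xi_2).
\]
This quadratic is strictly concave, $\Psi(-dh)=0$ by smooth fit, and $\Psi(F(\xi_2))\ge0$. As $F(\xi_2)<-dh'<-dh$, we get $\Psi(-dh')>0$. This is impossible, because the tangent at a stopping point majorises $g_{-dh'}$. The argument for $x_1^*$ is symmetric.

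Limits in $\cI$ of buying points are buying points, so $x_2^*$ is left-continuous. Suppose $x_2^*(h+)>x_2^*(h)$. For $h'$ slightly above $h$, the interval between these two points lies in $\cC_{h'}$, so $\cav g_{-dh'}$ is affine on its image. Letting $h'\downarrow h$ shows that $g_{-dh}$ is affine there, whereas $g_{-dh}''<0$.
\end{proof}

\subsection{The zeros of $G$}
The curve $p-R$ is harder to control, and the next result is the main step.

\begin{proposition}\label{prop:cut}
If $d\le1$ and $0<\theta\le F(\alpha)$, then $g_\theta''$ has at most two zeros in $(0,\infty)$.
\end{proposition}

\begin{proof}
\emph{Step 1: boundary values on the negative axis.} The Stieltjes representation of the second divided difference of a power gives
\begin{equation}\label{eq:stiel}
u(\xi)=(\xi-\alpha)(\beta-\xi)\frac{\sin\pi\omega}{\pi}\int_0^\infty\frac{s^A\,\ud s}{(s+\alpha)(s+\beta)(s+\xi)},
\end{equation}
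and the same formula holds for $v$ with $(\delta,B)$ in place of $(\omega,A)$. The integral does not vanish on $\mathbb C\setminus(-\infty,0]$, so $g_\theta$ is holomorphic there. For $t>0$ put
\begin{gather*}
X=\frac{v_1t^{\delta}}{\sin\pi\delta},\qquad Y=\frac{v_0t^{-B}}{\sin\pi\delta},\qquad L=\frac{u_0t^{-A}}{\sin\pi\omega},\qquad\eps=\theta t^\Lambda\frac{\sin\pi\omega}{\sin\pi\delta},\\
Q=X-Y-\cot\pi\delta,\qquad\cot\phi=\frac{u_1t^{-\omega}+u_0t^{-A}-\cos\pi\omega}{\sin\pi\omega},\qquad J=Q\sin\phi+\cos\phi,
\end{gather*}
where $0<\phi<\pi-\pi\omega$. At $\xi=-t+i0$ we have $u=t^A(i-\cot\phi)\sin\pi\omega$ and $v=t^B(i+Q)\sin\pi\delta$. Hence $\operatorname{Im}g_\theta(-t+i0)$ is a positive multiple of $(1-\eps)^2-J^2$. The function $g_\theta$ is continuous up to each side of the cut and is $O(|\xi|^A)$ at infinity, with $A<2$. Cauchy's formula therefore gives
\[
g_\theta''(\xi)=-\frac2\pi\int_0^\infty\frac{\operatorname{Im}g_\theta(-t+i0)}{(t+\xi)^3}\,\ud t .
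\]
By Laguerre's rule \cite[Part V, Chapter 1]{PS}, a non-zero Laplace transform has no more real zeros than the transformed function has sign changes. We apply it twice, using $(t+\xi)^{-3}=\frac12\int_0^\infty s^2e^{-st}e^{-s\xi}\ud s$. It thus suffices to show that each of the equations $\eps+J=1$ and $\eps-J=1$ has at most one root $t$.

We also note that $J>0$. Indeed, $J$ does not depend on $\theta$. For the value of $\theta$ which makes $\eps(t)=1$, the number $(v-\theta u)(-t+i0)$ is a positive multiple of $J$. By \eqref{eq:stiel} it is also a positive multiple of
\[
\int_0^\infty\frac{s^B\,(1-(s/t)^\Lambda)}{(s+\alpha)(s+\beta)(t-s)}\,\ud s>0 .
\]

Let a dot denote $t\,\ud/\ud t$, and put $c_x=x\cot\pi x$ and $Z=\tan(\phi/2)$. Then $\dot\eps=\Lambda\eps$, $\dot Q=\delta Q+Y+c_\delta$, and $\dot\phi=\nu\sin\phi$ with $\nu=\omega\cos\phi+(c_\omega+L)\sin\phi$. Consequently
\[
\dot J=\Lambda(J-\cos\phi)+T\sin\phi,\qquad T=Y+c_\delta-\omega J\sin\phi-(c_\omega+L)(1-J\cos\phi).
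\]
At a root of $\eps\pm J=1$ we obtain $\dot\eps\pm\dot J=T_\pm\sin\phi$, where $T_+=\Lambda Z+T$ and $T_-=\Lambda/Z-T$. We will prove that $T_\pm>0$ at the respective roots, which gives their uniqueness.

\emph{Step 2: estimates.} By \eqref{eq:par}, $d\le1$ means $\delta\le\frac12$, or $\omega\ge\omega_0:=(\sqrt2-1)/2$. The quantities $\delta$, $\Lambda/A$ and $c_\omega$ decrease with $\omega$, and $\delta$ is convex in $\omega$. With $\omega_1=(\sqrt3-1)/2$, their values to four decimals are
\[
\begin{array}{c|ccccc}
\omega&\omega_0=0.2071&2/7&\omega_1=0.3660&1/2&1\\\hline
\delta&1/2&3/7&\omega_1&0.2753&0\\
\Lambda/A&0.5858&5/9&0.5359&0.5168&1/2\\
c_\omega&0.2721&0.2278&0.1638&0&-\infty
\end{array}
\]
Put $z=\alpha/t$, $\bar z=z/(1+z)$ and $y_0=\delta\Lambda/(A\sin\pi\delta)\in[\frac1{2\pi},0.3]$. We claim that
\begin{gather}
y_0z^B\le Y-\eps L,\qquad Y\le z^B/\sin\pi\delta,\qquad Y-L\le y_0,\label{eq:Y}\\
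\nu\le(\omega+\bar z)\cos\phi+1.14\max(c_\omega,0)\sin\phi.\label{eq:nu}
\end{gather}
For any real $\vartheta$,
\[
\xi^2\big((v-\vartheta u)/\xi\big)'=v_0-\vartheta u_0-\delta\xi^B+\vartheta\omega\xi^A .
\]
For $\vartheta=\theta$ and $\xi=\alpha$ this is non-negative, because $\theta\le F(\alpha)$. As $\theta\le p(\alpha)$, we get $v_0-\theta u_0\ge\delta\Lambda\alpha^B/A$, the first inequality in \eqref{eq:Y}. The second is $v_0\le\alpha^B$. For $\vartheta=p(t)$, Rolle's theorem gives
\[
v_0-p(t)u_0\le\max_{\xi>0}\big(\delta\xi^B-p(t)\omega\xi^A\big)=\delta\Lambda t^B/A .
\]
This says $Y-CL\le y_0$ with $C=B\delta\sin\pi\omega/(A\omega\sin\pi\delta)$. Since $\sin\pi\delta\ge\pi B\delta$, we have $C\le1$, and \eqref{eq:Y} follows.

Next, $u(\alpha)=0$ gives $L=\bar z\,[\cot\phi+(\cos\pi\omega-z^\omega)/\sin\pi\omega]$. This proves \eqref{eq:nu} for $\omega\ge\frac12$. For $\omega<\frac12$ we have, since $\omega_0>2/\pi^2$,
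\begin{equation}\label{eq:cos}
\cos\pi\omega\le e^{-\pi^2\omega^2/2}\le e^{-\omega}.
\end{equation}
Hence $z^\omega\ge(1+\omega\log(ez))\cos\pi\omega$, and $L\le\bar z\cot\phi-c_\omega\bar z\log(ez)\le\bar z\cot\phi+e^{-2}c_\omega$. As $e^{-2}<0.14$, \eqref{eq:nu} follows.

\emph{Step 3: roots of $\eps+J=1$.} Here $0<\eps<1$, and substituting $J=1-\eps$ gives
\begin{equation}\label{eq:Tplus}
T_+=(Y-\eps L)+c_\delta+(1-\eps)(\delta-\nu)Z+\eps(\Lambda Z-c_\omega).
\end{equation}
We will use $Z\cos\phi=Z(1-Z^2)/(1+Z^2)\le0.301$.

\emph{Case (a): $\omega\ge\omega_1$.} Then $c_\delta\ge c_{\omega_1}\ge c_\omega$, so it is enough to show
\begin{equation}\label{eq:casea}
(\nu-\delta)Z\le y_0z^B+c_\delta .
\end{equation}
If $\omega\ge0.95$, then $\nu\le2$ and $Z<\cot(\pi\omega/2)<0.08$, while $c_\delta>0.16$. Let $\omega\le0.95$. The table gives $1.14c_\omega\le\delta$, so the left side of \eqref{eq:casea} is at most $0.301(\omega+\bar z)$. We have
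\[
0.301\bar z\le z^B/(2\pi)+0.023 .
\]
For $z\ge1$ this follows from $\bar z\le\frac12\sqrt z$. For $z\le1$ it follows from $0.301\bar z-z/(2\pi)\le(\sqrt{0.301}-(2\pi)^{-1/2})^2$. By convexity $\delta\le(1-\omega)/\sqrt3$. Also $\pi c_x\ge1-4x^2$ on $(0,\frac12]$, because $(1-\pi c_x)/x^2$ is increasing. Therefore
\[
c_\delta\ge\pi^{-1}\big(1-\tfrac43(1-\omega)^2\big)\ge0.301\omega+0.023 .
\]
The last inequality holds at $\omega_1$ ($0.147>0.134$) and at $0.95$ ($0.317>0.309$), and in between by concavity. This proves \eqref{eq:casea}.

\emph{Case (b): $\omega<\omega_1$.} If $Z\ge1$, then $\cos\phi\le0$, so $\nu\le1.14c_\omega<\delta$. Also $\Lambda Z>c_\omega$, and hence $T_+>0$. Let $Z<1$. Since $\omega/\sin\pi\omega\le0.402$,
\[
\omega\cos\phi+1.14c_\omega\sin\phi\le\big((\omega/\sin\pi\omega)^2+0.3c_\omega^2\big)^{1/2}\le0.43 .
\]
So \eqref{eq:Y}, \eqref{eq:nu} and \eqref{eq:Tplus} give
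\[
T_+\ge y_0z^B-0.301\bar z+c_\delta+(\delta-0.43)Z-\eps\big(c_\omega-(\omega+0.43)Z\big).
\]
Here $\eps=(Z-Q)\sin\phi\le2Z(Z+Y+\cot\pi\delta)$, and
\[
2Z\big(c_\omega-(\omega+0.43)Z\big)\le k:=\frac{c_\omega^2}{2(\omega+0.43)} .
\]
Thus
\[
T_+\ge\Big[\Big(\frac{\delta\Lambda}A-k\Big)\frac{z^B}{\sin\pi\delta}-0.301\bar z\Big]+\big[(\delta-k)\cot\pi\delta+(\delta-0.43-k)Z\big].
\]
For $\omega\le\frac27$ we have $k\le0.059$ and $\delta\Lambda/A\ge0.238$. For $\omega\ge\frac27$ we have $k\le0.037$ and $\delta\Lambda/A\ge0.196$. In both cases $\delta\Lambda/A-k\ge0.159$ and $\delta-k>1/\pi$. The first bracket is positive, because $\bar z\le B^B\delta^\delta z^B\le0.52z^B$ for $\omega_1\le\delta\le\frac12$. The second is non-negative, because $\cot\pi\delta\ge\pi(\frac12-\delta)$ and $(\delta-0.43-k)Z\ge\delta-\frac12$.

\emph{Step 4: roots of $\eps-J=1$.} Here \eqref{eq:Y} gives $JL=\eps L-L<Y-L\le y_0$, so
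\[
T_-\ge\Lambda/Z+c_\omega-(c_\delta+y_0)-y_0\max(\cos\phi,0)-J\Theta,
\]
where $\Theta=c_\omega\cos\phi-\omega\sin\phi=\omega\cos(\phi+\pi\omega)/\sin\pi\omega$. Since $\Lambda/A\le0.59$,
\[
c_\delta+y_0\le0.59\,\delta\cot(\pi\delta/2)+0.41c_\delta .
\]
The right side decreases in $\delta$. It is always less than $0.51$, and less than $0.46$ for $\delta\ge\frac14$.

If $\phi\ge\pi/2$, then $\omega<\frac12$, $\delta>\frac14$ and $\Theta<0$. Moreover $1/Z>\tan(\pi\omega/2)$ and $\delta\omega\ge\omega(2^{-1/2}-\omega)>0.1$. Hence
\[
\Lambda/Z+c_\omega>\delta\tan(\pi\omega/2)+\omega/\sin\pi\omega\ge\tfrac\pi2\delta\omega+\tfrac1\pi>0.47,
\]
and $T_->0$.

If $\phi<\pi/2$, write $\Lambda/Z=\Lambda/\sin\phi+\Lambda\cot\phi$. As $(0.51+0.3\cos\phi)\sin\phi\le0.66<\Lambda$, it remains to prove
\begin{equation}\label{eq:last}
\Lambda\cot\phi+c_\omega\ge J\Theta .
\end{equation}
The left side is at least $\omega(\cot\phi+\cot\pi\omega)>0$. So we may assume $\Theta>0$, that is, $\phi+\pi\omega<\pi/2$. Then $\omega<\frac12$, $\delta>\frac14$, and by \eqref{eq:cos}
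\[
u_1t^{-\omega}+u_0t^{-A}>1/\cos\pi\omega\ge e^\omega .
\]
Since $u_1\le A\beta^\omega$ and $u_0\le\omega\beta^A$, for $t\ge2\beta$ the left side would be at most $2^{-\omega}(1+\frac32\omega)<e^\omega$. So $t<2\beta$, and $v_1\le\beta^{-\delta}$ gives $Q\le X\le2^\delta/\sin\pi\delta\le2$. Therefore $J\Theta\le c_\omega J\cos\phi\le c_\omega(1+2\cot\phi)$. As $2c_\omega<\Lambda$, this proves \eqref{eq:last}.
\end{proof}

\begin{theorem}\label{thm:zeros}
Suppose that $d\le1$ or $(b/a)^{1+d}\le2$. Then \eqref{A} holds. Consequently $\cC_h=(x_1^*(h),x_2^*(h))$ for all $h\in\cH$, both boundaries are continuous, and $\partial_hV_1$ exists and is continuous on $\cI\times\cH$.
\end{theorem}

\begin{proof}
By \eqref{eq:g2}, the zeros of $G(\cdot,h)$ are the solutions of $p\pm R=\theta$. The equation $p+R=\theta$ has at most one solution, by Lemma \ref{lem:curves}.

Let $d\le1$. If $\theta>F(\alpha)$, then $p-R<F<\theta$ and there is no other zero. If $\theta\le F(\alpha)$, Proposition \ref{prop:cut} applies.

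Let $d>1$ and $(b/a)^{1+d}\le2$. Then $\theta\ge p(\beta)\ge p(\alpha)/2>F/2$. By Lemma \ref{lem:curves}, $(p-R)'<0$ at every solution of $p-R=\theta$, so there is at most one.

The remaining statements follow from \eqref{A} by \cite[Proposition 3.9, Theorem 4.4 and Proposition 5.1]{CDP}.
\end{proof}

\section{On the role of the bound $2r\le\sigma^2$}\label{sec:sharp}

For $\alpha\ll\xi\ll\beta$ and $h=P'(b)$, the payoff $g_\theta$ behaves like a multiple of $\xi^{2B-1}$. This power turns from concave to convex as $d$ passes $1$, which suggests where to look for a counterexample.

\begin{theorem}\label{thm:counter}
There is $d_0>1$ with the following property. For each $d\in(1,d_0)$ and $a\ge1$ there is $b>a$ such that $\cC_h$ is disconnected for all $h\in\cH$ close to $P'(b)$, the boundary $x_1^*$ is discontinuous, and \eqref{A} fails.
\end{theorem}

\begin{proof}
Replacing $(\xi,\alpha,\beta,\theta)$ by $(c\xi,c\alpha,c\beta,c^{-\Lambda}\theta)$ multiplies $g_\theta$ by a constant. So only $b/a$ matters, and we may take $\beta=1$. Then $h=P'(b)$ corresponds to $\theta=d$; write $g=g_d$. As $d\to1$ and $\alpha\to0$, the function $g$ converges pointwise on $(0,1)$ to
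\[
g_*(\xi)=\frac{(1-2\xi^{1/2}+\xi^{1/2+\omega_0})^2}{1-\xi^{\omega_0}},\qquad\omega_0=\frac{\sqrt2-1}2 .
\]
Near the origin $g_*=1+\xi^{\omega_0}+o(\xi^{\omega_0})$. Choose $\xi_2\in(0,1)$ and $\rho>1$ with $g_*(\xi_2)=\rho^4$. Then choose $\xi_1\in(0,\xi_2)$ with $g_*(\xi_1)<\rho$ and $1-(1+\omega_0)\xi_1^{\omega_0}>1/\rho$.

For $d>1$ we have $2B<1$, and we define $\alpha$ by $\alpha^{2B-1}=\rho^2$. As $d\downarrow1$, we have $\alpha\to0$ and $u_1,v_1\to1$, while $u_0\le u_1\alpha$ and $v_0\le\alpha^B$. At $\xi_0=\sqrt\alpha$ this gives $u\sim\xi_0$ and $v-du\sim\xi_0^B$, so $g(\xi_0)\to\rho$. Hence, for $d$ close to $1$,
\begin{equation}\label{eq:dip}
\xi_0<\xi_1<\xi_2,\qquad g(\xi_1)<\min\{g(\xi_0),g(\xi_2)\}.
\end{equation}
On $(\alpha,\xi_1]$ we have $0\le v-du\le\xi^B-\alpha^B$, because $F>p(\beta)=d$. Since $u_1\ge1$, we also have $u\ge(\xi-\alpha)(1-A\xi^\omega)\ge(\xi-\alpha)/\rho$ there, for $d$ close to $1$. Moreover
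\[
(\xi^B-\alpha^B)^2\le\xi^{2B}-\alpha^{2B}\le\xi^{2B-1}(\xi-\alpha)\le\rho^2(\xi-\alpha).
\]
So $g\le\rho^3$ on $[\alpha,\xi_1]$, and for $d$ close to $1$
\begin{equation}\label{eq:hump}
\max_{[\alpha,\xi_1]}g<g(\xi_2).
\end{equation}

Fix such a $d$. The inequalities \eqref{eq:dip} and \eqref{eq:hump} persist for $g_{-dh}$ when $h>\Gamma(b-)$ is close to $P'(b)$. By \eqref{eq:dip}, the price $y$ corresponding to $\xi_1$ lies in $\cC_h$. By \eqref{eq:hump}, $g_{-dh}$ attains its maximum in $(\xi_1,1)$. A maximiser is a stopping point, and here a selling point, so $y<x_1^*(h)$. By Theorem \ref{thm:one}(ii), $\cC_h$ is disconnected. Hence \eqref{A} fails, by \cite[Proposition 3.9]{CDP}.

Finally, $x_1^*(P'(a))=a<y<x_1^*(h)$. If $x_1^*$ were continuous, $y$ would be a selling point for some $h'<h$. By Theorem \ref{thm:one}(i) it would then be one for $h$, which contradicts $y\in\cC_h$.
\end{proof}

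By Theorem \ref{thm:one}(ii), a trader who starts from an optimal holding is never in one of the additional components. This is why Theorem \ref{thm:main} holds for all parameters although \eqref{A} does not.

\end{document}
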